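# THE SIZE OF SEMIDEFINITE RELAXATIONS ON COMPACT SEMIALGEBRAIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a compact semialgebraic set of dimension $s\ge1$, and fix $d\ge4$. We consider semidefinite programs that approximate the minimum on $S$ of every polynomial $f$ of degree at most $d$. As in Lasserre's method, the constraints are independent of $f$ and the objective is linear in $f$. The size of a program is the number of entries in its diagonal blocks. We prove that, as $\varepsilon\to0$, the least size needed for accuracy $\varepsilon$ lies between constant multiples of $\varepsilon^{-(s-39)/4}$ and $\varepsilon^{-s/4}$. For linear programs, it lies between constant multiples of $\varepsilon^{-(s-5)/2}$ and $\varepsilon^{-s/2}$. Both exponents are thus determined up to an absolute additive constant, the lower bounds being nontrivial for $s\ge40$ and $s\ge6$, respectively. The semidefinite programs we construct also yield a nearly optimal point of $S$, whether or not the minimizer is unique.

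## 1. Introduction to the size of relaxations

We write $\mathbb R[\bar X]_d$ for the space of real polynomials of degree at most $d$ in $\bar X=(X_1,\dots,X_n)$, and we fix a norm on it. In all that follows, $S\subseteq\mathbb R^n$ is a compact semialgebraic set of dimension $s\ge1$. For $f\in\mathbb R[\bar X]_d$, we want to approximate
$$f^*:=\min\{f(x)\mid x\in S\}.$$

Suppose for the moment that $S$ is defined by $g_1\ge0,\dots,g_l\ge0$, and put $g_0:=1$. Let $M_k$ consist of all $\sum_i\sigma_ig_i$ with sums of squares $\sigma_i$ and $\deg(\sigma_ig_i)\le k$. Lasserre's relaxation [Las] of order $k$ is

$$(P_k)\qquad\text{minimize }L(f)\quad\text{subject to}\quad L:\mathbb R[\bar X]_k\to\mathbb R\text{ linear},\ L(1)=1,\ L(M_k)\subseteq[0,\infty).$$

Assuming that some $M_k$ contains a ball constraint, Schweighofer [Sw] gave an elementary proof that the optimal values converge to $f^*$. He showed that the first moments of nearly optimal solutions converge to the minimizer when it is unique. On polytopes, these moments are feasible points and therefore bound $f^*$ from above [Sw, Corollaries 13 and 14].

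The general rate of convergence was left open in [Sw]. Sharp rates have recently been announced, with formal proofs, in [B+]. For example, on the cube defined by the $1-X_i^2$, the worst case error is of order $k^{-4}$ when $n,d\ge4$ [B+, Theorems 2.10 and 2.17].

These rates concern one particular method. We ask how much accuracy *any* semidefinite program of a given size can deliver.

**Definition 1.** A *relaxation* for degree $d$ consists of a finite-dimensional real affine space $E$, affine maps $\mathcal A_i$ from $E$ to the symmetric $r_i\times r_i$ matrices ($i=1,\dots,q$, with $q,r_i\ge1$), and an affine map $e\mapsto L_e$ from $E$ to the dual of $\mathbb R[\bar X]_d$. We put
$$\operatorname{val}(f):=\inf\{L_e(f)\mid e\in E,\ \mathcal A_1(e)\succeq0,\dots,\mathcal A_q(e)\succeq0\}.$$
The *size* of the relaxation is $r_1^2+\dots+r_q^2$. It is *linear* if all $r_i$ equal $1$. It has *accuracy* $\varepsilon$ on $S$ if
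$$|\operatorname{val}(f)-f^*|\le\varepsilon\|f\|\qquad\text{for all }f\in\mathbb R[\bar X]_d.$$
We denote by $\operatorname{sdp}_d(S,\varepsilon)$ the least size of a relaxation of accuracy $\varepsilon$, and by $\operatorname{lp}_d(S,\varepsilon)$ the least size of a linear one.

Up to a factor of two, the size is the number of scalar variables in the block diagonal standard form of [Sw, Section 5]. Linear equations cost nothing, and the coefficients may be arbitrary real numbers. No relation to sums of squares is required. What we retain from $(P_k)$ is that $f$ enters only through the objective, and linearly.

By comparing support functions, accuracy $\varepsilon$ can also be expressed geometrically. It means that the set of feasible $L_e$ has Hausdorff distance at most $\varepsilon$ from the set of truncated moment functionals of probability measures on $S$.

Our main result is the following.

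**Theorem 2.** *Let $d\ge4$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$c\,\varepsilon^{-(s-39)/4}\le\operatorname{sdp}_d(S,\varepsilon)\le C\,\varepsilon^{-s/4}.$$

For $s\ge40$, the best accuracy obtainable with size $N$ therefore lies between constant multiples of $N^{-4/(s-39)}$ and $N^{-4/s}$. These exponents do not depend on $d$, on the ambient dimension, or on the singularities of $S$. The same method applies to linear programming.

**Theorem 3.** *Let $d\ge2$. There are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$c\,\varepsilon^{-(s-5)/2}\le\operatorname{lp}_d(S,\varepsilon)\le C\,\varepsilon^{-s/2}.$$

So for $d\ge4$, passing from linear to semidefinite programming halves the exponent, up to an absolute additive constant.

The upper bound in Theorem 2 uses only the relaxation $(P_3)$, applied on many small cells. Relaxations of odd order were advocated in [Sw, Section 5]. Our construction also provides the two-sided bounds of [Sw, Corollary 14], without requiring that $S$ be a polytope or that the minimizer be unique.

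**Theorem 4.** *Let $d\in\mathbb N$. There is $C>0$ such that, for each $\rho\in(0,\frac12]$, some relaxation with at most $C\rho^{-s}$ blocks, all of order $s+1$, has accuracy $C\rho^4$. From any feasible solution with objective value $v$, one can read off a point $x\in S$ with*
$$f(x)-f^*\le3(v-f^*)+C\rho^4\|f\|.$$
*If $S$ is a polytope and $d\le3$, then $C\log(1/\rho)^s$ blocks suffice.*

The last assertion shows that the hypothesis $d\ge4$ cannot be dropped from Theorem 2.

To compare with Lasserre's method, take the cube and $n,d\ge4$. By [B+], accuracy $\varepsilon$ requires $k\asymp\varepsilon^{-1/4}$. Then $(P_k)$ has total matrix order $\sum r_i\asymp\varepsilon^{-n/4}$ and size $\asymp\varepsilon^{-n/2}$. Theorem 2 says that this size can be reduced to its square root, and that the exponent cannot be lowered by more than a further $39/4$.

If one measures a program by its total order instead, we obtain only
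$$\sum_i r_i\ge c\,\varepsilon^{-(s-39)/8},$$
against the upper bound $C\varepsilon^{-s/4}$. We do not close this gap. All constants may depend on $S$, $d$ and the norm. The constant $c$ in Theorem 2 comes from a compactness argument. Theorem 4 uses a parametrization of $S$, chosen once and independently of $f$ and $\rho$, whose computation we do not discuss.

The closest earlier result in fixed dimension is Scheiderer's theorem [Sch], which excludes exact relaxations when $s\ge2$ and $d$ is large. It gives no bound in terms of $\varepsilon$. Such a bound is a separate matter: the disc has no exact linear description, yet Ben-Tal and Nemirovski [BN] approximate it with $O(\log(1/\varepsilon))$ inequalities.

Lower bounds for a *growing* number of variables go back to Lee, Raghavendra and Steurer [LRS]. See [HNW, GHR] for separable states, [KL, BI, OA] for recent exponential bounds for combinatorial problems, and [KMR, Faw] for linear programs. From [LRS] we take the strategy of composing a fixed function with many copies of a two-party function, and then turning a small factorization into a restricted sum of squares. We claim no priority for transfer principles of this kind. Our contribution is a version in fixed dimension that loses only an additive constant in the exponent.

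Section 2 proves the upper bounds. Section 3 exhibits a quartic that cannot be approximated by squares of sums of functions each of which ignores sixteen variables. Section 4 turns a relaxation into a matrix factorization of controlled norm. Section 5 shows that a small relaxation would produce the approximation excluded in Section 3.

## 2. Convergence to the infimum and to a minimizer: the upper bounds

In this section, $M_3\subseteq\mathbb R[\bar Z]_3$ is formed with the $2s$ polynomials $1\pm Z_i$, where $\bar Z=(Z_1,\dots,Z_s)$. The condition $L(M_3)\subseteq[0,\infty)$ says that $2s+1$ matrices of order $s+1$ are positive semidefinite [Sw, Lemma 24]. We write $|\cdot|$ for the Euclidean norm.

The following lemma is an elementary relative of the Fefferman–Phong decomposition of nonnegative functions with bounded fourth derivatives [FP].

**Lemma 5.** *There is $\Lambda\ge1$, depending only on $s$, such that every $p\in\mathbb R[\bar Z]_3$ with $p\ge0$ on $[-\Lambda,\Lambda]^s$ lies in $M_3$. Moreover, if $L$ is linear with $L(1)=1$ and $L(M_3)\subseteq[0,\infty)$, then $z:=(L(Z_1),\dots,L(Z_s))$ lies in $[-1,1]^s$ and $p(z)\le3L(p)$.*

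*Proof.* We first show that there is $C\ge1$, depending only on $s$, with the following property. If $q$ is a quadratic form and $c$ is a cubic form with $|c(w)|\le q(w)$ for $|w|\le\frac12$, then there are quadratic forms $q_i$ with
$$c=\sum_{i=1}^sW_iq_i\qquad\text{and}\qquad Cq\pm q_i\ge0.\tag{1}$$

An orthogonal change of coordinates affects $C$ by a factor of at most $s$. So let $q=\sum\lambda_iW_i^2$ with $\lambda_1\ge\dots\ge\lambda_s\ge0$. For $i\le j\le k$, let $c_{ijk}$ be the coefficient of $W_iW_jW_k$ in $c$. If $\lambda_s>0$, consider the box where $|w_l|\le\frac14\sqrt{\lambda_k/\lambda_l}$ for $l\in\{i,j,k\}$ and the other coordinates vanish. On it, $|c|\le q\le\lambda_k$. Rescaling the box to a unit cube and using the equivalence of norms on cubics, we get
$$|c_{ijk}|\le C_0\sqrt{\lambda_i\lambda_j}$$
with an absolute constant $C_0$. This remains true for $\lambda_s=0$, as we see by adding $\tau|W|^2$ to $q$ and letting $\tau\to0$. Hence $|c_{ijk}w_iw_j|\le C_0q(w)$ for all $w$, and (1) follows.

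Now set $\eta:=1/(2sC)$, $R:=\eta/2$, $\delta:=R/\sqrt{2s}$ and $\Lambda:=1/\delta$. After rescaling, $p\ge0$ on $[-1,1]^s$, and $M_3$ is formed with the $\delta\pm Z_i$. Put
$$t:=\inf_{|y|<R}\frac{p(y)}{R^2-|y|^2}\ge0.$$
The polynomial $p-t(R^2-|\bar Z|^2)$ is nonnegative on $[-1,1]^s$. It vanishes at a cluster point $z_0$ of a minimizing sequence, and $|z_0|\le R\le\frac14$. With $W:=\bar Z-z_0$, we therefore have
$$p=t(R^2-|\bar Z|^2)+q(W)+c(W)$$
for a quadratic form $q$ and a cubic form $c$. Evaluation at $z_0\pm w$ shows that $|c(w)|\le q(w)$ for $|w|\le\frac12$, so (1) applies.

Each $\eta\pm W_i$ is the sum of $\delta\pm Z_i$ and a nonnegative constant. Consequently,
$$\tfrac12q+c=\tfrac12\sum_{i=1}^s\big((\eta+W_i)(Cq+q_i)+(\eta-W_i)(Cq-q_i)\big)\in M_3.$$
Also $\frac12R^2-|\bar Z|^2=\sum_i(\delta^2-Z_i^2)\in M_3$, because
$$2\delta(\delta^2-Z_i^2)=(\delta+Z_i)^2(\delta-Z_i)+(\delta-Z_i)^2(\delta+Z_i).$$
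Thus $h:=\frac12(tR^2+q(W))$ satisfies $h\in M_3$ and $p-h\in M_3$, whence $p\in M_3$.

On $[-\delta,\delta]^s$, we have $|W_i|\le\eta$, hence $|c|\le\frac12q$ and $p\le3h$. The point $z$ lies in this cube since $L(\delta\pm Z_i)\ge0$. Finally, $L(a^2)\ge L(a)^2$ for every $a$ of degree at most one. It follows that $L(p)\ge L(h)\ge h(z)\ge\frac13p(z)$. $\square$

To reduce $S$ to cubes, we use the following form of the Yomdin–Gromov parametrization theorem; see [Bur, PW].

**Theorem 6 (Yomdin, Gromov).** *There are finitely many $C^4$ maps $\varphi:(0,1)^s\to S$ whose partial derivatives of order at most four are bounded and whose images cover $S$.*

*Proof of Theorem 4.* For $t\in(0,1)$, let
$$l(t):=\min\Big\{\rho,\ \frac t{2\Lambda},\ \frac{1-t}{2\Lambda}\Big\}.$$
Starting from $t=\rho^4$, repeat the step $t\mapsto t+l(t)$ until $t\ge1-\rho^4$, and call the visited points *nodes*. Each step adds $\rho$ to $t$, multiplies $t$ by $1+\frac1{2\Lambda}$, or multiplies $1-t$ by $1-\frac1{2\Lambda}$. So there are $O(1/\rho)$ nodes.

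A *cell* $Q$ consists of a map $\varphi$ from Theorem 6 and nodes $t_1,\dots,t_s$. It defines a map
$$\psi_Q:[-\Lambda,\Lambda]^s\to S:\ z\mapsto\varphi\big(t_1+l(t_1)z_1,\dots,t_s+l(t_s)z_s\big).$$
There are $O(\rho^{-s})$ cells, and every point of $S$ has distance $O(\rho^4)$ from some $\psi_Q([-1,1]^s)$.

Let $T_Qf$ be the Taylor polynomial of degree three of $f\circ\psi_Q$ at $0$. It depends linearly on $f$, and
$$|f\circ\psi_Q-T_Qf|\le C_1\rho^4\|f\|\qquad\text{on }[-\Lambda,\Lambda]^s,\tag{2}$$
where $C_1$ is independent of $Q$, $\rho$ and $f$. Our relaxation is
$$\text{minimize }\sum_QL_Q(T_Qf)\quad\text{subject to}\quad L_Q(M_3)\subseteq[0,\infty)\ \text{ for all }Q,\quad\sum_QL_Q(1)=1,$$
with unknown linear maps $L_Q:\mathbb R[\bar Z]_3\to\mathbb R$. Taking one $L_Q$ to be a point evaluation and the others zero gives $\operatorname{val}(f)\le f^*+O(\rho^4)\|f\|$.

By (2), Lemma 5 applies to $p_Q:=T_Qf-f^*+C_1\rho^4\|f\|$. For a feasible solution with objective value $v$, we get
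$$v-f^*+C_1\rho^4\|f\|=\sum_QL_Q(p_Q)\ge0.$$
This proves the asserted accuracy.

Lemma 5 also shows that $1$ is an interior point of $M_3$. Hence $L_Q(1)=0$ implies $L_Q=0$. We can therefore choose $Q$ with $L_Q(1)>0$ such that $L:=L_Q/L_Q(1)$ satisfies $L(T_Qf)\le v$. Let $z$ be the vector of first moments of $L$, and put $x:=\psi_Q(z)\in S$. Then
$$f(x)-f^*\le p_Q(z)\le3L(p_Q)\le3\big(v-f^*+C_1\rho^4\|f\|\big).$$

Finally, let $S$ be a polytope and $d\le3$. Each point of a simplex has a relative neighborhood that is a parallelepiped, namely a small box in $s$ of the barycentric coordinates, the omitted one being positive at that point. By triangulation and compactness, $S$ is a finite union of affine images of $[0,1]^s$. We use these affine maps for $\varphi$. Then (2) holds with $C_1=0$, even if $\rho$ is deleted from the definition of $l(t)$. This leaves $O(\log(1/\rho))$ nodes. $\square$

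*Proof of the upper bounds in Theorems 2 and 3.* For Theorem 2, apply Theorem 4 with $\rho\asymp\varepsilon^{1/4}$.

For Theorem 3, take a regular grid of mesh at most $\rho$ on $[\rho^2,1-\rho^2]^s$, with $O(\rho^{-s})$ points. Let $S'$ be the union of its images under the maps $\varphi$. Multilinear interpolation on this grid approximates $f\circ\varphi$ within $O(\rho^2)\|f\|$. Hence $\min_{S'}f\le f^*+O(\rho^2)\|f\|$. Minimizing $\int f\,d\mu$ over the probability measures $\mu$ on $S'$ is thus a linear relaxation of size $O(\rho^{-s})$ and accuracy $O(\rho^2)$. $\square$

## 3. A quartic form in sixteen variables

Let $\mathbb H$ denote the quaternions and $\mathbb H_{\mathbb Q}$ the quaternions with rational coordinates. On $\mathbb H^2\times\mathbb H^2=\mathbb R^{16}$, consider the nonzero quartic form
$$D(\xi,\zeta):=|\xi|^2|\zeta|^2-|\bar\xi_1\zeta_1+\bar\xi_2\zeta_2|^2.$$
It is nonnegative by the Cauchy–Schwarz inequality. It is known not to be a sum of squares (see [GT]), but we need a stronger property.

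For $\lambda\in\mathbb H_{\mathbb Q}$, the form $D$ vanishes on
$$V_\lambda:=\{(\xi,\xi\lambda)\mid\xi\in\mathbb H_{\mathbb Q}^2\}\subseteq\mathbb Q^{16}.$$
These subspaces have dimension eight and meet pairwise only in $0$. Therefore
$$V_\lambda+V_\mu=\mathbb Q^{16}\qquad\text{for }\lambda\ne\mu.\tag{3}$$

**Lemma 7.** *If a polynomial $P:\mathbb R^{16}\to\mathbb C$ of degree at most two vanishes on all but finitely many $V_\lambda$, then $P=0$.*

*Proof.* By continuity, $P(\xi,\xi\lambda)=0$ for all $\xi\in\mathbb H^2$ and $\lambda\in\mathbb H$. Comparing degrees in $\xi$ and $\lambda$, we get the same identity for each bihomogeneous part of $P$. Taking $\lambda=1$ disposes of all parts except the bilinear one, say $\beta$.

Polarization gives $\beta(\xi,\zeta\lambda)=-\beta(\zeta,\xi\lambda)$. Thus $\beta$ is antisymmetric, and $\beta(\xi,\zeta\lambda)=\beta(\xi\lambda,\zeta)$. It follows that
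$$\beta(\xi,\zeta\lambda\mu)=\beta(\xi\mu,\zeta\lambda)=\beta(\xi\mu\lambda,\zeta)=\beta(\xi,\zeta\mu\lambda).$$
Choosing anticommuting units $\lambda,\mu$, we obtain $\beta=0$. $\square$

Fix $m\ge16$. Any sixteen of the vectors $c_j:=(1,j,\dots,j^{15})$, $j=1,\dots,m$, form a basis of $\mathbb Q^{16}$. Set
$$\ell(u):=\sum_{j=1}^mu_jc_j\qquad\text{and}\qquad F:=D\circ\ell.\tag{4}$$

**Proposition 8.** *There are a finite set $U\subseteq\mathbb Q$ containing $0$ and a number $\gamma>0$ with the following property. If a map $h$ from $U^m$ to a Euclidean space is a sum of maps each depending on at most $m-16$ coordinates, then*
$$\max_{u\in U^m}\big|\,|h(u)|^2-F(u)\big|\ge\gamma.$$

*Proof.* Assume the contrary. We will construct a nonzero exponential polynomial that violates Lemma 7.

*Step 1: a limit kernel.* Write $\tau_v$ for translation of the argument of a function by $v$. Let $e_j$ be the unit vectors and $H:=\mathbb Q^m\cap\ker\ell$. Let $\mathcal K$ be the convex cone of positive semidefinite kernels $\kappa:\mathbb Q^m\times\mathbb Q^m\to\mathbb C$ such that

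(a) $\kappa(u+v,u'+v)=\kappa(u,u')$ for all $u,u'$ and all $v\in H$;

(b) $\prod_{j\in J}(\tau_{v_je_j}-1)\,\kappa(\cdot,u')=0$ for all $u'$, all $v_j\in\mathbb Q$ and all $J\subseteq\{1,\dots,m\}$ with $\#J=m-15$;

(c) $\kappa(u,u)=0$ whenever $F(u)=0$.

We use the topology of pointwise convergence.

Exhaust $\mathbb Q$ by increasing finite sets $U_k\ni0$. By assumption, there are maps $h_k$ on $U_k^m$ of the stated kind with error less than $1/k$. A subsequence of the kernels $\langle h_k(u),h_k(u')\rangle$ converges pointwise to a positive semidefinite kernel with diagonal $F$. It satisfies (b), because each summand of $h_k$ ignores some coordinate in $J$.

The positive semidefinite kernels with diagonal $F$ that satisfy (b) thus form a nonempty compact convex set. The abelian group $H$ acts on this set by simultaneous translation of both arguments. The Markov–Kakutani fixed point theorem gives $\kappa_0\in\mathcal K$ with diagonal $F$.

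*Step 2: an extreme ray.* Since $F$ has degree four, we can choose weights $\alpha_{u,u'}>0$ such that
$$\nu(\kappa):=\sum_{u,u'\in\mathbb Q^m}\alpha_{u,u'}\sum_{k\ge1}k^{-6}\kappa(u+ku',u+ku')$$
satisfies $\nu(\kappa_0)\le1$. The convex set $\{\kappa\in\mathcal K\mid\nu(\kappa)\le1\}$ is closed and pointwise bounded, hence compact. By the Krein–Milman theorem, it has an extreme point $\kappa\ne0$, and necessarily $\nu(\kappa)=1$. The functional $\nu$ is additive, positively homogeneous and positive on nonzero kernels. So whenever $\kappa$ is a sum of two elements of $\mathcal K$, both are multiples of $\kappa$.

Write $\kappa(u,u')=\langle h(u),h(u')\rangle$, where the vectors $h(u)$ span a dense subspace of a complex Hilbert space. The inner product is linear in its first argument. For $v\in H$ and $\omega\in\{1,i\}$, the maps $u\mapsto h(u)\pm\omega h(u+v)$ have the kernels
$$2\kappa(u,u')\pm\big(\omega\kappa(u+v,u')+\bar\omega\kappa(u,u'+v)\big).$$
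These two kernels lie in $\mathcal K$ and add up to $4\kappa$, so both are multiples of $\kappa$. Using both values of $\omega$, we find $\chi(v)\in\mathbb C$ with $\kappa(u+v,u')=\chi(v)\kappa(u,u')$ for all $u,u'$. This means $h(u+v)=\chi(v)h(u)$.

By (a), $\chi$ is a character of $H$, by which we always mean a homomorphism to the unit circle. Extend it to a character of $\mathbb Q^m$ by a linear projection onto $H$. Choose $u'$ with $\kappa(\cdot,u')\ne0$. Then
$$\kappa(u,u')=\chi(u)\,\phi(\ell(u))$$
for a function $\phi:\mathbb Q^{16}\to\mathbb C$ that is not identically zero. We have $|\phi(\ell(u))|^2\le\kappa(u,u)\kappa(u',u')$. Hence $\phi$ vanishes on every $V_\lambda$, and
$$\sum_{k\ge1}k^{-6}|\phi(z+kz')|^2<\infty\qquad\text{for all }z,z'\in\mathbb Q^{16}.\tag{5}$$

*Step 3: $\phi$ is an exponential polynomial.* Let $\mathcal R$ be the complex group algebra of $\mathbb Q^{16}$, acting on functions by translations. For a character $\psi$ of $\mathbb Q^{16}$, let $\mathfrak m_\psi$ be the maximal ideal generated by all $\tau_z-\psi(z)$. Let $I_j$ be the ideal generated by
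$$\chi(ve_j)\tau_{vc_j}-1\qquad(v\in\mathbb Q).$$
By (b), any product of $m-15$ ideals $I_j$ with distinct indices annihilates $\phi$.

If $K\subseteq\{1,\dots,m\}$ has sixteen elements, then $(c_j)_{j\in K}$ is a basis. Hence $\sum_{j\in K}I_j=\mathfrak m_{\psi_K}$, where $\psi_K$ is the character determined by $\psi_K(vc_j)=\chi(ve_j)^{-1}$ for $j\in K$. Now expand
$$\prod_{\#K=16}\mathfrak m_{\psi_K}=\prod_{\#K=16}\ \sum_{j\in K}I_j.$$
The indices occurring in any one term meet every $K$, so there are at least $m-15$ distinct ones. The whole product therefore annihilates $\phi$.

By the Chinese remainder theorem, $\phi=\sum_\psi\phi_\psi$, where $\psi$ runs through finitely many distinct characters and $\phi_\psi\in\mathcal R\phi$ is annihilated by a power of $\mathfrak m_\psi$. All differences of some fixed order of $P_\psi:=\phi_\psi/\psi$ then vanish. By Newton's formula, $P_\psi$ is a polynomial on each lattice $\frac1k\mathbb Z^{16}$. These polynomials agree on $\mathbb Z^{16}$, so $P_\psi$ is a polynomial on $\mathbb Q^{16}$. Property (5) passes to every element of $\mathcal R\phi$, and it forces $\deg P_\psi\le2$.

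*Step 4: the zeros.* By (3), two distinct characters agree on at most one $V_\lambda$. So for all but finitely many $\lambda$, our characters $\psi$ have pairwise distinct restrictions to $V_\lambda$. For such $\lambda$, the restrictions of the $\phi_\psi$ are annihilated by powers of distinct maximal ideals of the group algebra of $V_\lambda$. Their sum is zero, so each of them is zero. Lemma 7 now gives $P_\psi=0$ for every $\psi$. This contradicts $\phi\ne0$. $\square$

## 4. Duality and factorization

This section serves both lower bounds. Let $D$ now be any nonnegative form of degree at most $d$ on $\mathbb R^k$, where $m:=s-k\ge1$. Fix $c_1,\dots,c_m\in\mathbb R^k$, and define $\ell$ and $F$ by (4). Equip
$$\mathcal X:=[0,1]\times[0,1]\qquad\text{and}\qquad\mathcal Y:=[0,1]\times[-2,2]$$
with Lebesgue measure. For $x=(a_j,\sigma_j)_j\in\mathcal X^m$ and $y=(b_j,t_j)_j\in\mathcal Y^m$, set
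$$u(x,y):=(a_jb_j+t_j-\sigma_j)_{j=1}^m\in\mathbb R^m.$$

For matrices, $\langle A,B\rangle:=\operatorname{tr}(A^TB)$, and $\|A\|_{\mathrm F}$ is the associated norm. For a matrix valued function, $\|A\|_2^2:=\int\|A\|_{\mathrm F}^2$. From now on, $C$ denotes constants that may change from line to line. They never depend on the relaxation, on $\varepsilon$, or on the parameter $\rho$ of Section 5.

The first lemma is an approximate version of the factorization theorem of Yannakakis [Yan] and of Gouveia, Parrilo and Thomas [GPT]. A *step function* is a function that is constant on each member of a finite partition into boxes of positive measure.

**Lemma 9.** *Suppose a relaxation with block orders $r_1,\dots,r_q$ has accuracy $\varepsilon\in(0,1]$. Put $r_0:=1$. Then there are step functions $A_i$ on $\mathcal X^m$ and $B_i$ on $\mathcal Y^m$, with positive semidefinite values of order $r_i$, such that*
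$$\Big|\sum_{i=0}^q\langle A_i(x),B_i(y)\rangle-F(u(x,y))\Big|\le C\varepsilon\qquad\text{for all }x,y.$$

*Proof.* Since $\dim S=s$, some coordinate projection of $S$ to $\mathbb R^s$ has an interior point. So there is an affine map $\pi=(\pi_1,\dots,\pi_m,\pi'):\mathbb R^n\to\mathbb R^m\times\mathbb R^k$ with
$$\pi(S)\supseteq[0,1]^m\times\ell([0,1]^m).$$
For $x\in\mathcal X^m$, choose $p_x\in S$ with $\pi(p_x)=(a,\ell(\sigma))$. For $y\in\mathcal Y^m$, put
$$f_y:=D\Big(\sum_{j=1}^m(b_j\pi_j+t_j)c_j-\pi'\Big)\in\mathbb R[\bar X]_d.$$
Then $f_y\ge0$, $\|f_y\|\le C$ and $f_y(p_x)=F(u(x,y))$.

Let $\mathcal F\subseteq E$ be the feasible set, which is nonempty since the values are finite. Evaluation at $p_x$ has distance at most $\varepsilon$ from the convex set $\{L_e\mid e\in\mathcal F\}$. Otherwise, separation would give $f$ with $\|f\|=1$ and $\operatorname{val}(f)>f(p_x)+\varepsilon$. Choose $e_x\in\mathcal F$ such that $L_{e_x}$ is within $2\varepsilon$ of this evaluation. Set $A_i(x):=\mathcal A_i(e_x)$ and $A_0(x):=1$.

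Let $e^0$ be a relative interior point of $\mathcal F$. For each $e\in\mathcal F$, it is a proper convex combination of $e$ and another feasible point. Hence $\mathcal A_i(e)$ vanishes on $\ker\mathcal A_i(e^0)$. If we restrict $E$ to the affine hull of $\mathcal F$ and each block to the range of $\mathcal A_i(e^0)$, the program therefore becomes strictly feasible.

The affine function $e\mapsto L_e(f_y)+\varepsilon\|f_y\|$ is nonnegative on $\mathcal F$. Semidefinite duality thus gives $B_i(y)\succeq0$, which we extend by zero to order $r_i$, such that
$$L_e(f_y)+\varepsilon\|f_y\|=B_0(y)+\sum_{i=1}^q\langle\mathcal A_i(e),B_i(y)\rangle\qquad\text{for all }e\in\mathcal F.$$
Taking $e=e_x$ proves the estimate.

Finally, partition both parameter spaces into boxes of diameter at most $\varepsilon$, and use on each box the matrices belonging to one of its points. Since $F(u(x,y))$ is Lipschitz, this only changes $C$. $\square$

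Next we rescale the factors. Rescaling by a congruence goes back to Briët, Dadush and Pokutta [BDP]. We need a version in $L^2$ that respects the blocks.

**Lemma 10.** *Suppose a relaxation of size $N$ has accuracy $\varepsilon\in(0,1]$. Then there are step functions $A$ on $\mathcal X^m$ and $B$ on $\mathcal Y^m$, with positive semidefinite values, such that*
$$|\langle A(x),B(y)\rangle-F(u(x,y))|\le C\varepsilon\quad\text{for all }x,y,\qquad\|A\|_2\|B\|_2\le C\sqrt N.$$
*If the relaxation is linear, then $A$ and $B$ can be taken diagonal.*

*Proof.* With the functions of Lemma 9, put $\Phi_i(x,y):=\langle A_i(x),B_i(y)\rangle\ge0$. We claim that, without changing $\Phi_i$, we can arrange
$$\|A_i\|_2^2=\|B_i\|_2^2\le r_i\|\Phi_i\|_2.\tag{6}$$

If $\Phi_i=0$, take both factors to be zero. Otherwise, compress both to the range of $\int A_i$, which contains the range of every $A_i(x)$. Let $r\le r_i$ be its dimension. The set
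$$\Big\{P\succeq0\ \Big|\ \int\langle A_i(x),P\rangle^2dx\le1\Big\}$$
is then compact, and the determinant attains its maximum on it at a positive definite $P$. Replace $A_i$ by $P^{1/2}A_iP^{1/2}$ and $B_i$ by $P^{-1/2}B_iP^{-1/2}$. The maximum is now attained at the identity $I$.

In particular, $\alpha:=\operatorname{tr}A_i$ has $\|\alpha\|_2=1$. By the Lagrange condition, $\int\alpha A_i$ is a multiple of $I$. Taking traces shows that it equals $I/r$. Hence
$$\operatorname{tr}B_i(y)=r\int\alpha(x)\Phi_i(x,y)\,dx\le r_i\|\Phi_i(\cdot,y)\|_2.$$
The Frobenius norm of a positive semidefinite matrix is at most its trace. So $\|A_i\|_2\le1$ and $\|B_i\|_2\le r_i\|\Phi_i\|_2$. Multiplying the factors by reciprocal scalars gives (6).

Let $A$ and $B$ be block diagonal with blocks $A_i$ and $B_i$. Since the $\Phi_i$ are nonnegative, we have $\sum_i\|\Phi_i\|_2^2\le\|\sum_i\Phi_i\|_2^2\le C$. By (6) and the Cauchy–Schwarz inequality,
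$$\|A\|_2\|B\|_2\le\sum_{i=0}^qr_i\|\Phi_i\|_2\le C\sqrt{N+1}.\qquad\square$$

## 5. Square roots: the lower bounds

Fix a finite set $U\subseteq\mathbb Q$ containing $0$. Let $\rho\in(0,1]$ be so small that $\rho|v|\le1$ for all $v\in U$. For $v\in U$ and a bounded Borel matrix valued function $B$ on $\mathcal Y$, define a function on $\mathcal X$ by
$$(R_vB)(a,\sigma):=\int_0^1B(b,\sigma+\rho v-ab)\,db.$$
For $u\in U^m$, let $R_u$ act on functions on $\mathcal Y^m$ by applying $R_{u_j}$ in the $j$-th variable.

The value $(R_uB)(x)$ is an average of $B(y)$ over points $y$ with $u(x,y)=\rho u$. So the functions of Lemma 10 satisfy
$$\Big|\int_{\mathcal X^m}\langle A,R_uB\rangle-F(\rho u)\Big|\le C\varepsilon\qquad\text{for all }u\in U^m.\tag{7}$$

The next lemma is a form of the classical fact that the planar Radon transform gains half a derivative.

**Lemma 11.** *For every bounded Borel matrix valued function $B$ on $\mathcal Y$,*
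$$\|R_vB\|_2\le\|B\|_2\qquad\text{and}\qquad\|R_vB-R_0B\|_2\le\sqrt{4\pi\rho|v|}\,\|B\|_2.$$

*Proof.* It suffices to treat one entry. Extend $B$ by zero to $[0,1]\times\mathbb R$, and let $\sigma$ range over $\mathbb R$. The Fourier transform of $R_vB$ in the second variable is
$$e^{i\omega\rho v}\int_0^1e^{-i\omega ab}\,\widehat B(b,\omega)\,db.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the operator on $L^2[0,1]$ with kernel $e^{-i\omega ab}$ has squared norm at most $\min\{1,2\pi/|\omega|\}$. Moreover, $|e^{i\omega\rho v}-1|^2\le2|\omega\rho v|$. Integration over $\omega$ gives both claims. $\square$

We also need a known inequality, which we prove by the argument of Powers and Størmer [PS].

**Lemma 12.** *If $P,Q\succeq0$, then $\|(P^{1/2}-Q^{1/2})^2\|_{\mathrm F}\le\|P-Q\|_{\mathrm F}$.*

*Proof.* Put $Y:=P^{1/2}-Q^{1/2}$ and $T:=P^{1/2}+Q^{1/2}$. Then $T\pm Y\succeq0$ and $P-Q=\frac12(YT+TY)$. For a unit eigenvector $z$ of $Y$ with eigenvalue $\mu$, we get
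$$|z^T(P-Q)z|=|\mu|\,z^TTz\ge\mu^2.$$
Square this and sum over an orthonormal eigenbasis. $\square$

We now take square roots one variable at a time, so that the gains from Lemma 11 multiply. For $v,w\in U$, put
$$\theta(v,w):=\begin{cases}1&\text{if }w=0,\\ \rho^{1/4}&\text{if }w=v\ne0,\\0&\text{otherwise.}\end{cases}$$
For $u,w\in U^m$, put $\theta(u,w):=\prod_j\theta(u_j,w_j)$.

**Lemma 13.** *Let $B$ be a bounded Borel function on $\mathcal Y^m$ with positive semidefinite values of order $r$. Then there is a bounded Borel function $\Gamma$ on $\mathcal X^m$, whose values are positive semidefinite matrices made of $r\times r$ blocks $\Gamma_{w,w'}$ ($w,w'\in U^m$), such that*
$$R_uB=\sum_{w,w'\in U^m}\theta(u,w)\theta(u,w')\,\Gamma_{w,w'}\quad\text{for all }u\in U^m,\qquad\|\Gamma\|_2\le C_U^m\|B\|_2.$$
*Here $C_U:=1+\sum_{w\in U}\sqrt{4\pi|w|}$ is independent of $r$ and $\rho$.*

*Proof.* First let $m=1$. The matrices $H_v:=R_vB$ are positive semidefinite. Define
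$$G_0:=H_0^{1/2},\qquad G_w:=\rho^{-1/4}\big(H_w^{1/2}-H_0^{1/2}\big)\quad(w\ne0),\qquad\Gamma_{w,w'}:=G_wG_{w'}.$$
Then $\sum_w\theta(v,w)G_w=H_v^{1/2}$, and squaring gives the required identity.

If $G$ is the column of the blocks $G_w$, then $\Gamma=GG^T\succeq0$. By Lemma 12,
$$\|\Gamma\|_{\mathrm F}=\|G^TG\|_{\mathrm F}\le\sum_w\|G_w^2\|_{\mathrm F}\le\|H_0\|_{\mathrm F}+\rho^{-1/2}\sum_{w\ne0}\|H_w-H_0\|_{\mathrm F}.$$
Lemma 11 now yields $\|\Gamma\|_2\le C_U\|B\|_2$. If $B$ is a bounded Borel function of additional parameters, then so is $\Gamma$.

For general $m$, start with $\Gamma^{(0)}:=B$. Suppose $\Gamma^{(j-1)}$ has been constructed as a positive semidefinite function of $(x_1,\dots,x_{j-1},y_j,\dots,y_m)$. Apply the construction above to this entire matrix as a function of $y_j$, with the other variables as parameters. This defines $\Gamma^{(j)}$. By Fubini's theorem, $\|\Gamma^{(j)}\|_2\le C_U\|\Gamma^{(j-1)}\|_2$.

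The identity obtained after $j-1$ steps is linear in $\Gamma^{(j-1)}$ with constant coefficients. Applying $R_{u_j}$ to it in the variable $y_j$ gives the identity after $j$ steps. So $\Gamma:=\Gamma^{(m)}$ has the asserted properties. $\square$

*Proof of the lower bound in Theorem 2.* We may assume $s\ge40$, since every size is at least one. Put $m:=s-16$, and let $F$, $U$ and $\gamma$ be as in Section 3. Consider a relaxation of size $N$ and accuracy $\varepsilon$. Take $A$ and $B$ from Lemma 10 and $\Gamma$ from Lemma 13.

The real symmetric matrix with entries
$$\int_{\mathcal X^m}\langle A,\Gamma_{w,w'}\rangle\qquad(w,w'\in U^m)$$
is positive semidefinite, because $A\succeq0$ and $\sum z_wz_{w'}\Gamma_{w,w'}\succeq0$ for all real $z_w$. So it is the Gram matrix of vectors $h_w$ in a Euclidean space, and
$$|h_w|^2\le\|A\|_2\|\Gamma\|_2\le C\sqrt N.$$
Define
$$h(u):=\rho^{-2}\sum_{w\in U^m}\theta(u,w)h_w\qquad(u\in U^m).$$
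Since $F(\rho u)=\rho^4F(u)$, estimate (7) and Lemma 13 give
$$\big|\,|h(u)|^2-F(u)\big|\le C\varepsilon\rho^{-4}.$$
Choose $\rho$ to be a constant multiple of $\varepsilon^{1/4}$ for which the right hand side is at most $\gamma/2$. This choice is admissible when $\varepsilon$ is small.

If $w$ has $k$ nonzero coordinates, then $\theta(\cdot,w)$ depends only on these $k$ coordinates and is bounded by $\rho^{k/4}$. Obtain $\tilde h$ from $h$ by deleting the terms with $k\ge m-15$. Then Proposition 8 applies to $\tilde h$, and
$$|h(u)-\tilde h(u)|\le C\rho^{-2}\rho^{(m-15)/4}N^{1/4}=C\big(N\rho^{s-39}\big)^{1/4}.\tag{8}$$

By that proposition, $|\tilde h(u)|^2$ and $|h(u)|^2$ differ by at least $\gamma/2$ at some $u\in U^m$. Since $|h(u)|^2\le\max_{U^m}F+\gamma/2$, the left hand side of (8) is at least a positive constant there. Hence $N\ge c\rho^{-(s-39)}$, which is the assertion. $\square$

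For linear programs, minima take the place of square roots, and a much simpler polynomial suffices.

*Proof of the lower bound in Theorem 3.* We may assume $s\ge6$. Apply Section 4 with $k=1$, $D(z)=z^2$ and all $c_j=1$. Thus $m=s-1$ and $F(u)=(u_1+\dots+u_m)^2$. Take $U=\{-1,0,1\}$. For a linear relaxation of size $N$ and accuracy $\varepsilon$, the functions $A$ and $B$ of Lemma 10 are diagonal with nonnegative entries.

Adjoin a symbol $*$ to $U$. For one variable, write $H_v:=R_vB$ and define, entry by entry,
$$\Gamma_*:=\min_{v\in U}H_v,\qquad\Gamma_w:=\rho^{-1/2}(H_w-\Gamma_*)\quad(w\in U).$$
These functions are nonnegative, and $H_v=\Gamma_*+\rho^{1/2}\Gamma_v$. Since $H_w-\Gamma_*\le\sum_v|H_w-H_v|$, Lemma 11 bounds all their norms by $C\|B\|_2$.

Put $\vartheta(v,*):=1$ and $\vartheta(v,v):=\rho^{1/2}$, and let $\vartheta(v,w):=0$ otherwise. Extend $\vartheta$ to tuples by taking products. Repeating the decomposition in each variable and integrating against $A$, we obtain from (7) numbers $\beta_w$ with $0\le\beta_w\le C\sqrt N$ and
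$$\Big|\sum_{w\in(U\cup\{*\})^m}\vartheta(u,w)\beta_w-\rho^2F(u)\Big|\le C\varepsilon\qquad\text{for all }u\in U^m.$$

We have $F(e_1)=1$ and $F(e_1-e_j)=0$ for $j=1,\dots,m$. If $w_j=*$ for some $j$, then $\vartheta(e_1,w)=\vartheta(e_1-e_j,w)$. Otherwise, $\vartheta(e_1,w)\le\rho^{m/2}$. In both cases,
$$\vartheta(e_1,w)\le\rho^{m/2}+\sum_{j=1}^m\vartheta(e_1-e_j,w).$$
Multiplying by $\beta_w$ and summing gives
$$\rho^2\le C\varepsilon+C\sqrt N\,\rho^{m/2}.$$
For small $\varepsilon$, we may choose $\rho^2=2C\varepsilon$. Then $N\ge c\rho^{-(m-4)}=c\rho^{-(s-5)}$, which is the assertion. $\square$
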